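\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Gap}{\mathrm{Gap}_R}
\newcommand{\var}{\mathsf{var}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\ra}{\mathring{\alpha}}
\newcommand{\rP}{\mathring{P}}
\newcommand{\rr}{\mathring{r}}

\title{On the optimality of Metropolis--Hastings\\ with a pooled acceptance ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

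\begin{abstract}
When the acceptance ratio of a Metropolis--Hastings update is intractable, it can often be replaced by a simulated estimate without changing the invariant distribution. Andrieu, Doucet, Y\i ld\i r\i m and Chopin showed how to average $N$ such estimates, and proved that the spectral gap and the asymptotic variances are then monotone in $N$. We determine the best way of using these simulations and how much it gains. The optimal update pools $N$ forward and $N-1$ reverse estimates, and its acceptance ratio is the quotient of their two middle elementary symmetric polynomials. On every model it dominates, in the Peskun order, every exact accept/reject rule that uses at most these simulations, including sequential rules and the averaging algorithm. If a single estimate retains a fraction $1/(1+\kappa)$ of the ideal acceptance probability, the relaxation time of the pooled update is at most $1+\sqrt{\kappa/(\varpi N)}+\kappa/N$ times the ideal one, where $\varpi=3.14\ldots$. No moment condition is needed. We find the exact worst case for every $N$, and show that no exact rule with the same total number of simulations improves its leading term. Averaging has no such guarantee: on the worst-case model its spectral gap does not depend on $N$. For product models, pooling lowers the exponent of the required number of simulations from a Kullback--Leibler divergence to the Chernoff information.
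\end{abstract}

\noindent{\small Keywords: Bridge sampling; Doubly intractable distributions; Elementary symmetric polynomials; Exchange algorithm; Markov chain Monte Carlo; Peskun order.}

\section{Introduction}

Let $\pi$ be a probability distribution on a measurable space $(\mathsf X,\mathcal X)$ and let $q$ be a Markov kernel on that space. From a state $x$, the Metropolis--Hastings (MH) update draws $y\sim q(x,\cdot)$ and moves there with probability $\alpha(x,y):=\min\{1,r(x,y)\}$, where
\[
r(x,y):=\frac{\pi(\dd y)q(y,\dd x)}{\pi(\dd x)q(x,\dd y)}.
\]
This derivative is defined on a symmetric set $\mathsf S\subset\mathsf X^2$, on which $0<r<\infty$ and $r(x,y)r(y,x)=1$ \citep{Tierney}. All the algorithms below reject proposals outside $\mathsf S$. We write $P$ for the MH kernel. Among reversible kernels obtained by accepting or rejecting proposals from $q$, it has the largest right spectral gap and the smallest asymptotic variances \citep{Peskun,Tierney}. We ask which kernel takes its place when $r(x,y)$ can only be estimated from a limited number of simulations. The following example will be used throughout.

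\begin{example}[\textbf{Doubly intractable models}]\label{ex:di}
Data $\mathfrak y$ have likelihood $\ell_\theta(\mathfrak y)=g_\theta(\mathfrak y)/C_\theta$, where $g_\theta>0$ can be evaluated but $C_\theta$ cannot. For a prior density $\eta$, the ratio $r(\theta,\theta')$ of the posterior contains the unknown factor $C_\theta/C_{\theta'}$. The exchange algorithm of \citet{Murray} simulates a dataset $u\sim\ell_{\theta'}$ and replaces $r(\theta,\theta')$ with
\begin{equation}\label{eq:exchange}
\rr_u(\theta,\theta')=\frac{q(\theta',\theta)\eta(\theta')g_{\theta'}(\mathfrak y)}{q(\theta,\theta')\eta(\theta)g_{\theta}(\mathfrak y)}\,\frac{g_\theta(u)}{g_{\theta'}(u)}.
\end{equation}
The resulting chain is still reversible with respect to the posterior, but it moves less often.
\end{example}

\subsection{Averaging estimators of the acceptance ratio}

\citet{ADYC} call updates of this kind pseudo-marginal ratio (PMR) algorithms; see also \citet{Nicholls} and \citet{AV}. Plugging an average of $N$ ratio estimates into such an update destroys detailed balance. They restore it by choosing at random between two ways of simulating the auxiliary variables, an instance of what they call MH with asymmetric acceptance ratio (MHAAR). Their Theorem~1 states that the resulting kernel $\rP^N$ is $\pi$-reversible, that its right spectral gap is non-decreasing and its asymptotic variances are non-increasing in $N$, and that it never outperforms $P$. The same comparisons form Theorem~2 of \citet{AYDC}.

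These results do not say how large the gain is. The quantitative comparisons known to us concern a single estimate. \citet[Theorem~1]{YW}, extending \citet{Wang}, bound the acceptance probability below by $p\,\alpha(x,y)$, where $1-p$ is the total variation distance between the two simulation laws. If this holds with a uniform $p$, monotonicity shows that $\rP^N$ keeps a fraction $p$ of the spectral gap of $P$, a bound that does not improve with $N$. Nor do these results say whether an average is the right way to combine the estimates.

\subsection{Contribution}

In Section~\ref{sec:pool} we introduce a kernel $P_N^\star$ that uses $N$ simulations attached to the proposed move and $N-1$ attached to its reverse. These are the largest numbers of each kind that $\rP^N$ may require, and they can be generated in one parallel round. Theorem~\ref{thm:main} and Corollary~\ref{cor:main} show that $P_N^\star$ has all the properties just listed for $\rP^N$, and add the following.
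\begin{enumerate}
\item It is Peskun-optimal among all exact rules that use at most these simulations. In particular it lies between $\rP^N$ and $P$ on every model.
\item Its acceptance probability is always within a factor $3$ of $\min\{\alpha,N\ra\}$, where $\ra$ is the acceptance probability with a single estimate. The gain is thus linear in $N$ until the order of the ideal algorithm is reached.
\item If $\ra\ge p\alpha$, it keeps a fraction $G_N(p)$ of the spectral gap of $P$, where $G_N(p)$ is explicit and tends to $1$. A corresponding bound holds for asymptotic variances.
\end{enumerate}
In Section~\ref{sec:sharp} we construct one model on which, for all $N$, the fractions kept by $\rP^N$ and $P_N^\star$ are exactly $p$ and $G_N(p)$. We show that on this model $P_N^\star$ is also asymptotically optimal among rules that allocate $2N-1$ simulations freely and sequentially. We then compare the two kernels on product models. Section~\ref{sec:disc} discusses limitations, and two auxiliary results are proved in the Appendices.

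Several ingredients have precedents. Estimating a ratio of normalising constants with samples from both distributions is bridge sampling \citep{Bennett,MW}, and \citet{Neal} gave an unbiased variant different from ours. Discarding the labels of the samples and regarding the base measure as unknown is the viewpoint of \citet{Kong}. For approximate Bayesian computation, \citet{LAD} proposed a kernel with $N$ simulations at the proposed parameter and $N-1$ at the current one; see Algorithm~2 of \citet{LL}. Its ratio of hit counts is what our ratio becomes in the worst case. Unlabelled samples whose compositions differ by one are also studied in the shuffle model of differential privacy. There, \citet{Shvets} expresses their likelihood ratio as a conditional expectation and derives its asymptotics on finite alphabets, and the reduction to a three-point model used below adapts the arguments of \citet{FMT} and \citet{SWang}. Our optimality proof combines Peskun's argument with the completeness of order statistics \citep{Halmos}. To our knowledge the general pooled update, its optimality and the performance bounds are new.

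\section{PMR algorithms using pooled acceptance ratio estimators}\label{sec:pool}

\subsection{PMR algorithms and MHAAR}

We work in the setting of Section~2 of \citet{ADYC}. Let $\varphi$ be a measurable involution of a space $(\mathsf U,\mathcal U)$, let $Q_{x,y}$ be a probability kernel from $\mathsf X^2$ to $\mathsf U$, and let $\bar Q_{x,y}$ be its image under $\varphi$. For $(x,y)\in\mathsf S$ the computable ratio is
\[
\rr_u(x,y)=r(x,y)\frac{\bar Q_{y,x}(\dd u)}{Q_{x,y}(\dd u)}.
\]
We assume that $Q_{x,y}$ and $\bar Q_{y,x}$ are equivalent, which amounts to $\rr_u$ being unbiased for $r$ in both directions. We take a jointly measurable version with values in $(0,\infty)$ such that $\rr_{\varphi(u)}(y,x)=1/\rr_u(x,y)$.

Most arguments concern a fixed pair $(x,y)\in\mathsf S$, and we then abbreviate
\[
\mu:=Q_{x,y},\qquad \nu:=\bar Q_{y,x},\qquad r:=r(x,y),\qquad w(u):=\rr_u(x,y)=r\,\frac{\dd\nu}{\dd\mu}(u).
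\]
For the move from $x$ to $y$, draws from $\mu$ are called \emph{forward} and draws from $\nu$ \emph{reverse}. Draws made for the move from $y$ to $x$ will always be recorded after applying $\varphi$. With this convention, exchanging $x$ and $y$ replaces $(\mu,\nu,r,w)$ with $(\nu,\mu,1/r,1/w)$. Given points $u_1,u_2,\ldots$ we write $w_i:=w(u_i)$, and we set $M_{m,n}:=\mu^{\otimes m}\otimes\nu^{\otimes n}$.

The PMR algorithm accepts with probability $\ra(x,y):=\int\min\{1,w\}\,\dd\mu$. The kernel $\rP^N$ tosses a fair coin. On heads it takes $N$ forward draws and uses the arithmetic mean of the $w_i$ as its acceptance ratio. On tails it takes one forward and $N-1$ reverse draws and uses their harmonic mean. We denote its overall acceptance probability by $\ra^N(x,y)$.

\subsection{Pooling forward and reverse estimators}

For a vector $v\in(0,\infty)^n$ let $e_k(v):=\sum_{|I|=k}\prod_{i\in I}v_i$, where $I$ ranges over subsets of $\{1,\ldots,n\}$. Thus $e_0=1$ and $e_k=0$ for $k>n$. When no argument is shown, $e_k$ is evaluated at the vector of all the $w_i$. The \emph{pooled ratio} is
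\begin{equation}\label{eq:R}
R_N:=\frac{e_N(w_1,\ldots,w_{2N-1})}{e_{N-1}(w_1,\ldots,w_{2N-1})}.
\end{equation}
It is used in Algorithm~\ref{alg:pool}, whose kernel we denote by $P_N^\star$ and whose acceptance probability is
\[
\alpha_N^\star(x,y):=M_{N,N-1}\big(\min\{1,R_N\}\big).
\]
For $N=1$ this is the PMR algorithm.

\begin{algorithm}[h]
\caption{MH with a pooled acceptance ratio}\label{alg:pool}
\KwIn{Current state $x$}
\KwOut{Next state}
Draw $y\sim q(x,\cdot)$.\\
Independently draw $u_1,\ldots,u_N\sim Q_{x,y}$ and $u_{N+1},\ldots,u_{2N-1}\sim\bar Q_{y,x}$.\\
Compute $w_i=\rr_{u_i}(x,y)$ for all $i$, and $R_N$ from \eqref{eq:R}.\\
Return $y$ with probability $\min\{1,R_N\}$, and $x$ otherwise.
\end{algorithm}

\begin{rem}
The recursion $e_k(v,t)=e_k(v)+te_{k-1}(v)$ gives $R_N$ in $O(N^2)$ scalar operations, none of them a subtraction.
\end{rem}

\begin{example}[\textbf{Example \ref{ex:di}, ctd}]
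Here $\varphi$ is the identity, $\mu=\ell_{\theta'}$ and $\nu=\ell_\theta$. One simulates $N$ datasets at $\theta'$ and $N-1$ at $\theta$, and evaluates \eqref{eq:exchange} on each. For $N=2$ the acceptance ratio is $(w_1w_2+w_1w_3+w_2w_3)/(w_1+w_2+w_3)$.
\end{example}

Symmetric polynomials enter through the following identity.

\begin{lem}\label{lem:sym}
For $m,n\ge0$ and any symmetric measurable $\psi\colon\mathsf U^{m+n}\to[0,\infty)$,
\[
M_{m,n}(\psi)=r^{-n}\binom{m+n}{n}^{-1}\int\psi\,e_n\,\dd\mu^{\otimes(m+n)}.
\]
\end{lem}
\begin{proof}
The left side equals $r^{-n}\int\psi\prod_{i\in I}w_i\,\dd\mu^{\otimes(m+n)}$ for $I=\{m+1,\ldots,m+n\}$. By symmetry the same holds for every $I$ of size $n$. Average over $I$.
\end{proof}

In particular $M_{N,N-1}(R_N)=r$, so the pooled ratio is unbiased. The lemma also describes MHAAR. Let $\bar w$ be the mean of $w_1,\ldots,w_N$, and let $\beta_N(x,y):=M_{N,0}(\min\{1,\bar w\})$ be the acceptance probability on heads. On tails, the move from $y$ to $x$ is accepted with probability $M_{N-1,1}(\min\{1,1/\bar w\})=\beta_N(x,y)/r$. Therefore
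\begin{equation}\label{eq:mhaar}
\ra^N(x,y)=\tfrac12\big\{\beta_N(x,y)+r\beta_N(y,x)\big\}=r\,\ra^N(y,x).
\end{equation}
Since $N^{-1}\sum_i\min\{1,w_i\}\le\min\{1,\bar w\}\le N^{-1}\sum_i\min\{N,w_i\}$, it follows that
\begin{equation}\label{eq:mhaarbound}
\ra(x,y)\le\ra^N(x,y)\le\frac12\int\big(\min\{N,w\}+\min\{1,Nw\}\big)\,\dd\mu .
\end{equation}

\subsection{Exact accept/reject rules}

We now specify the competitors of Algorithm~\ref{alg:pool}. A \emph{rule} $A$ is a measurable, possibly randomised, procedure which, given $(x,y)\in\mathsf S$, requests fresh forward or reverse draws and then accepts or rejects $y$. Each of its choices may depend on $x$, $y$ and all the draws seen so far. It has \emph{order} $N$ if it never uses more than $N$ forward draws or more than $N-1$ reverse draws. It has \emph{cost} $n$ if it never uses more than $n$ draws in total; such a rule has order $n+1$. We write $\alpha_A$ for its acceptance probability and $P_A$ for the corresponding kernel.

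The intractability of $r$ has to enter the definition, since otherwise a rule could ignore the draws and accept with probability $\min\{1,r\}$. For a bounded measurable $h\colon\mathsf U\to(0,\infty)$ let
\[
\dd\mu_h:=\frac{h\,\dd\mu}{\mu(h)},\qquad \dd\nu_h:=\frac{h\,\dd\nu}{\nu(h)},\qquad r_h:=r\,\frac{\nu(h)}{\mu(h)}.
\]
This perturbation alters $r$ but leaves the computable function $w=r_h\,\dd\nu_h/\dd\mu_h$ unchanged. Let $\alpha_A^h(x,y)$ and $\alpha_A^h(y,x)$ be the acceptance probabilities of the same rule when it is supplied with draws from $\mu_h$ and $\nu_h$ in place of $\mu$ and $\nu$.

\begin{defn}\label{def:exact}
A rule $A$ is \emph{exact} if for every $(x,y)\in\mathsf S$ there is $\epsilon>0$ such that
\begin{equation}\label{eq:exact}
\alpha_A^h(x,y)=r_h\,\alpha_A^h(y,x)\qquad\text{whenever }\sup|h-1|<\epsilon .
\end{equation}
\end{defn}

Taking $h=1$ shows that $P_A$ is then $\pi$-reversible. A rule that sees the draws only through the $w_i$, and satisfies detailed balance whatever $(\mu,\nu,r)$ may be, is exact. By \eqref{eq:mhaar}, MHAAR is therefore an exact rule of order $N$. The definition also admits rules designed for a particular model.

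\begin{example}[\textbf{Example \ref{ex:di}, ctd}]
The perturbation replaces $g_\theta(u)$ with $h(u)g_\theta(u)$ for all $\theta$. A rule is exact if its validity survives an arbitrarily small change of the base measure that defines the constants $C_\theta$.
\end{example}

\subsection{Theoretical results on validity, optimality and performance}

Since $\pi$ is the target, we write $\varpi=3.14159\ldots$ for the circle constant. For $p\in(0,1]$ let $X,Y$ be independent $\mathrm{Bin}(N,p)$ variables, and define
\[
G_N(p):=\frac{\E\min\{X,Y\}}{Np},\qquad \kappa:=\frac{1-p}{p}.
\]
We have $G_1(p)=p$. Lemma~\ref{lem:G} in Appendix~\ref{app:G} shows that
\begin{equation}\label{eq:G}
1-G_N(p)\le\sqrt{\frac{\kappa}{\varpi N}},\qquad
\frac1{G_N(p)}\le1+\sqrt{\frac{\kappa}{\varpi N}}+\frac\kappa N .
\end{equation}

\begin{thm}\label{thm:main}
The following hold for every $N\ge1$ and at every $(x,y)\in\mathsf S$.
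\begin{enumerate}
\item Algorithm~\ref{alg:pool} is an exact rule of order $N$. In particular $P_N^\star$ is $\pi$-reversible.
\item Every exact rule $A$ of order $N$ satisfies $\alpha_A\le\alpha_N^\star$. Moreover
\[
\ra^N\le\alpha_N^\star\le\alpha_{N+1}^\star\le\alpha .
\]
\item If $\ra\ge p\alpha$ at $(x,y)$ for some $p\in(0,1]$, then $\alpha_N^\star\ge G_N(p)\,\alpha$ at $(x,y)$.
\item The map $N\mapsto\alpha_N^\star/N$ is non-increasing, and
\[
\tfrac13\min\{\alpha,N\ra\}\le\alpha_N^\star\le\min\{\alpha,N\ra\}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Fix $(x,y)\in\mathsf S$. Put $n:=2N-1$ and $c_N:=r^{-(N-1)}/\binom nN$, and note that $\binom nN=\binom n{N-1}$.

\medskip\noindent\emph{Part 1.} Lemma~\ref{lem:sym} gives
\begin{equation}\label{eq:flow}
\alpha_N^\star(x,y)=c_N\int\min\{e_{N-1},e_N\}\,\dd\mu^{\otimes n}.
\end{equation}
Because $e_k(1/w_1,\ldots,1/w_n)=e_{n-k}/e_n$, inverting all the $w_i$ turns $R_N$ into $1/R_N$. A second application of the lemma yields
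\begin{equation}\label{eq:back}
\alpha_N^\star(y,x)=M_{N-1,N}\big(\min\{1,1/R_N\}\big)=\frac{c_N}{r}\int\min\{e_N,e_{N-1}\}\,\dd\mu^{\otimes n}=\frac{\alpha_N^\star(x,y)}{r}.
\end{equation}
Only the relation $w=r\,\dd\nu/\dd\mu$ was used. The same calculation therefore applies to $(\mu_h,\nu_h,r_h)$ and proves \eqref{eq:exact}.

\medskip\noindent\emph{Part 2.} We may generate in advance all the draws that $A$ could request, and let it read those of each kind in order. Integrating out its internal randomness gives measurable functions $a,b\colon\mathsf U^n\to[0,1]$, not depending on $h$, such that
\[
\alpha_A^h(x,y)=\int a\,\dd\big(\mu_h^{\otimes N}\otimes\nu_h^{\otimes(N-1)}\big),\qquad
\alpha_A^h(y,x)=\int b\,\dd\big(\nu_h^{\otimes N}\otimes\mu_h^{\otimes(N-1)}\big).
\]
Let $F$ and $F'$ be the averages of $a\,w_{N+1}\cdots w_n$ and of $b\,w_1\cdots w_N$ over all permutations of $(u_1,\ldots,u_n)$. Since $a,b\le1$,
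\begin{equation}\label{eq:FF}
0\le F\le e_{N-1}\Big/\binom nN,\qquad 0\le F'\le e_N\Big/\binom nN ,
\end{equation}
and in particular both are $\mu^{\otimes n}$-integrable. Multiplying \eqref{eq:exact} by $r^{N-1}\mu(h)^N\nu(h)^{N-1}$ cancels all the normalising constants and leaves
\[
\int(F-F')\prod_{i=1}^nh(u_i)\,\dd\mu^{\otimes n}=0 .
\]
Take $h=1+\sum_{j=1}^nt_j\mathbb I_{C_j}$ with $C_1,\ldots,C_n\in\mathcal U$. The left side is a polynomial in $(t_1,\ldots,t_n)$ that vanishes near the origin, so all its coefficients vanish. By the symmetry of $F-F'$, the coefficient of $t_1\cdots t_n$ is
\[
n!\int_{C_1\times\cdots\times C_n}(F-F')\,\dd\mu^{\otimes n}.
\]
A finite signed measure that vanishes on all rectangles is zero, so $F=F'$ almost everywhere. Hence $F$ obeys both upper bounds in \eqref{eq:FF}, and by \eqref{eq:flow},
\[
\alpha_A(x,y)=r^{-(N-1)}\int F\,\dd\mu^{\otimes n}\le\alpha_N^\star(x,y).
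\]
MHAAR is exact of order $N$, and Algorithm~\ref{alg:pool} is also of order $N+1$. This gives $\ra^N\le\alpha_N^\star\le\alpha_{N+1}^\star$. Finally, \eqref{eq:back} implies $\alpha_N^\star\le\min\{1,r\}$ for every $N$.

\medskip\noindent\emph{Part 3.} For any two probability measures $\mu,\nu$ on the same space, equivalent or not, define
\begin{equation}\label{eq:J}
J_N(\mu,\nu,r):=\inf_\psi\big\{M_{N,N-1}(\psi)+r\,M_{N-1,N}(1-\psi)\big\},
\end{equation}
the infimum being over symmetric measurable $\psi$ with values in $[0,1]$. In our setting the expression in braces equals $c_N\int\{\psi e_{N-1}+(1-\psi)e_N\}\,\dd\mu^{\otimes n}$ by Lemma~\ref{lem:sym}. So $\alpha_N^\star(x,y)=J_N(\mu,\nu,r)$ by \eqref{eq:flow}.

The quotients $\ra/\alpha$ and $\alpha_N^\star/\alpha$ are symmetric in $(x,y)$, so we may assume $r\ge1$. Then $\alpha=1$ and $\ra\ge p$. Put $p':=p/r\le p$, and let $\xi$ be the probability measure with density $\min\{1,w\}/\ra$ with respect to $\mu$. We have $p\xi\le\mu$ and $p'\xi\le\nu$, so there are probability measures $\xi_-$ and $\xi_+$ with
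\[
\mu=(1-p)\xi_-+p\xi,\qquad \nu=p'\xi+(1-p')\xi_+ .
\]
Let $K$ be the kernel that sends $-1,0,1$ to $\xi_-,\xi,\xi_+$. Then $\mu=\tilde\mu K$ and $\nu=\tilde\nu K$, where
\begin{equation}\label{eq:three}
\tilde\mu:=(1-p)\delta_{-1}+p\delta_0,\qquad\tilde\nu:=p'\delta_0+(1-p')\delta_1 .
\end{equation}
If $\psi$ is admissible in \eqref{eq:J} for $(\mu,\nu)$, then $K^{\otimes n}\psi$ is admissible for $(\tilde\mu,\tilde\nu)$ and gives the same value. Hence $J_N(\mu,\nu,r)\ge J_N(\tilde\mu,\tilde\nu,r)$.

A symmetric function on $\{-1,0,1\}^n$ depends only on the number $N-i$ of entries equal to $-1$ and the number $N-j$ of entries equal to $1$. Write $b_{m,p}$ for the $\mathrm{Bin}(m,p)$ mass function. Under the two product measures in \eqref{eq:J}, the pair $(i,j)$ has probabilities
\[
s_{ij}=b_{N,p}(i)\,b_{N-1,p'}(j-1)\qquad\text{and}\qquad s'_{ij}=b_{N-1,p}(i-1)\,b_{N,p'}(j).
\]
One of these vanishes unless $1\le i,j\le N$. In that range, the identity $i\,b_{N,p}(i)=Np\,b_{N-1,p}(i-1)$ gives $rs'_{ij}=(i/j)s_{ij}$. Thus
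\begin{equation}\label{eq:Jthree}
J_N(\tilde\mu,\tilde\nu,r)=\sum_{i,j}\min\{s_{ij},rs'_{ij}\}=\E\min\Big\{1,\frac{X}{Y'+1}\Big\},
\end{equation}
with $X\sim\mathrm{Bin}(N,p)$ and $Y'\sim\mathrm{Bin}(N-1,p')$ independent. The right side is non-increasing in $p'$. At $p'=p$ the same binomial identity turns it into $\sum_{i,j}b_{N,p}(i)b_{N,p}(j)\min\{i,j\}/(Np)=G_N(p)$. As $p'\le p$, Part~3 follows.

\medskip\noindent\emph{Part 4.} For $v\in(0,\infty)^L$ and $1\le k\le L+1$ let $\varrho_k(v):=e_k(v)/e_{k-1}(v)$. Newton's inequalities imply $e_{k-1}^2\ge e_ke_{k-2}$, that is, $\varrho_k(v)\le\varrho_{k-1}(v)$. For $t>0$ and $2\le k\le L+1$ it follows that
\begin{equation}\label{eq:interlace}
\varrho_k(v)\le\varrho_k(v,t)=\frac{e_k(v)+te_{k-1}(v)}{e_{k-1}(v)+te_{k-2}(v)}\le\varrho_{k-1}(v).
\end{equation}
Let $N\ge2$ and $(u_1,\ldots,u_n)\sim M_{N,N-1}$. Define
\[
Z:=\varrho_N(w_2,\ldots,w_n),\qquad R':=\varrho_{N-1}(w_2,\ldots,w_{n-1}),\qquad\psi:=\min\{1,1/R_N\}.
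\]
The variable $R'$ is the pooled ratio of $N-1$ forward and $N-2$ reverse draws. By \eqref{eq:interlace}, $Z\le R_N$ and $Z\le R'$. Therefore $Z\psi\le\min\{1,R'\}$, and $\alpha_{N-1}^\star(x,y)\ge\E[Z\psi]$.

Given $u_1$, both $Z$ and $\psi$ are symmetric in the remaining $2N-2$ draws, whose law is $M_{N-1,N-1}$. Two applications of Lemma~\ref{lem:sym} give
\[
\E[Z\psi\mid u_1]=\frac{\int\psi(u_1,\cdot)\,e_N(w_2,\ldots,w_n)\,\dd\mu^{\otimes(2N-2)}}{r^{N-1}\binom{2N-2}{N-1}}
=r\,\frac{N-1}{N}\,M_{N-2,N}\big(\psi(u_1,\cdot)\big).
\]
Integrating over $u_1\sim\mu$ and using \eqref{eq:back}, we obtain
\[
\alpha_{N-1}^\star(x,y)\ge\frac{N-1}{N}\,r\,M_{N-1,N}(\psi)=\frac{N-1}{N}\,\alpha_N^\star(x,y).
\]
This is the monotonicity. With Part~2 and $\alpha_1^\star=\ra$ it gives the upper bound. For the lower bound, apply Part~3 with $p=\ra/\alpha$. Since $\kappa/N\le1/(Np)$, \eqref{eq:G} yields $1/G_N(p)\le3\max\{1,1/(Np)\}$.
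\end{proof}

We now express the theorem in terms of the usual performance measures. For a $\pi$-reversible kernel $\Pi$ and $f\in L^2(\pi)$, let
\[
\mathcal E_\Pi(f):=\frac12\int\pi(\dd x)\Pi(x,\dd y)\{f(x)-f(y)\}^2,\qquad
\Gap(\Pi):=\inf_{\var_\pi(f)=1}\mathcal E_\Pi(f).
\]
The relaxation time is $1/\Gap(\Pi)$. Let $\var(f,\Pi)\in[0,\infty]$ be the asymptotic variance of the ergodic averages of $f$ at stationarity, and put $\V(f,\Pi):=\var(f,\Pi)+\var_\pi(f)$. The spectral theorem gives
\[
\V(f,\Pi)=2\sup_{g\in L^2(\pi)}\big\{2\,\mathsf{cov}_\pi(f,g)-\mathcal E_\Pi(g)\big\},
\]
from which the following standard comparison follows \citep{CPS,Tierney}: for $c>0$,
\begin{equation}\label{eq:compare}
\mathcal E_\Pi\ge c\,\mathcal E_{\Pi'}\quad\Longrightarrow\quad
\Gap(\Pi)\ge c\,\Gap(\Pi')\ \text{ and }\ \V(f,\Pi)\le c^{-1}\V(f,\Pi').
\end{equation}
To allow for occasional proposals with very poor estimates, define
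\[
\mathsf B_p:=\{(x,y)\in\mathsf S:\ra(x,y)<p\,\alpha(x,y)\},\qquad
\delta(p):=\pi\text{-}\operatorname*{ess\,sup}_x\int q(x,\dd y)\,\alpha(x,y)\,\mathbb I_{\mathsf B_p}(x,y).
\]
Since $\ra\ge(1-\|\mu-\nu\|_{\mathrm{TV}})\alpha$, the set $\mathsf B_p$ contains only pairs with $\|\mu-\nu\|_{\mathrm{TV}}>1-p$.

\begin{cor}\label{cor:main}
Let $N\ge1$ and $f\in L^2(\pi)$.
\begin{enumerate}
\item We have
\begin{gather*}
\Gap(\rP^N)\le\Gap(P_N^\star)\le\Gap(P_{N+1}^\star)\le\Gap(P),\\
\var(f,\rP^N)\ge\var(f,P_N^\star)\ge\var(f,P_{N+1}^\star)\ge\var(f,P).
\end{gather*}
The Dirichlet forms are ordered like the gaps, and $\rP^N$ may be replaced by the kernel of any exact rule of order $N$.
\item The map $N\mapsto\Gap(P_N^\star)/N$ is non-increasing and $N\mapsto N\,\V(f,P_N^\star)$ is non-decreasing. Every exact rule $A$ of cost $2N-1$ satisfies
\[
\Gap(P_A)\le2\,\Gap(P_N^\star),\qquad\V(f,P_N^\star)\le2\,\V(f,P_A).
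\]
\item If $\delta(p)=0$, then
\begin{equation}\label{eq:rate}
\Gap(P_N^\star)\ge G_N(p)\,\Gap(P),\qquad\V(f,P_N^\star)\le\V(f,P)/G_N(p).
\end{equation}
If $2\delta(p)<\Gap(P)$, the same holds with $G_N(p)$ replaced by $G_N(p)\{1-2\delta(p)/\Gap(P)\}$.
\end{enumerate}
\end{cor}

\begin{proof}
Each Dirichlet form is the integral of the corresponding acceptance probability against $\frac12\{f(x)-f(y)\}^2\pi(\dd x)q(x,\dd y)$. The first two statements therefore follow from Theorem~\ref{thm:main} and \eqref{eq:compare}, once we note that a rule of cost $2N-1$ has order $2N$, so that $\alpha_A\le\alpha_{2N}^\star\le2\alpha_N^\star$.

For the third, let $g\in L^2(\pi)$ have mean zero. The set $\mathsf B_p$ and the measure $\pi(\dd x)q(x,\dd y)\alpha(x,y)$ are symmetric, and $\frac12\{g(x)-g(y)\}^2\le g(x)^2+g(y)^2$. So $\mathsf B_p$ contributes at most $2\delta(p)\var_\pi(g)$ to $\mathcal E_P(g)$. Applying Part~3 of the theorem outside $\mathsf B_p$ gives
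\[
\mathcal E_{P_N^\star}(g)\ge G_N(p)\big\{\mathcal E_P(g)-2\delta(p)\var_\pi(g)\big\}.
\]
When $\delta(p)>0$ we also use $\var_\pi(g)\le\mathcal E_P(g)/\Gap(P)$. We conclude by \eqref{eq:compare}.
\end{proof}

In particular, if $\Gap(P)>0$ and $\delta(p)\to0$ as $p\to0$, the gap and all the asymptotic variances of $P_N^\star$ converge to those of $P$. The monotonicity in the second statement parallels a result of \citet{STL} on averaged estimates of the target density.

\begin{rem}
The bound on the gap also controls burn-in, without any positivity assumption. Since $\mathcal E_{P_N^\star}\le\mathcal E_P$, the bottom of the spectrum of $P_N^\star$ is no lower than that of $P$. The first inequality in \eqref{eq:rate} therefore holds for absolute spectral gaps as well.
\end{rem}

\section{Sharpness and comparison with averaging}\label{sec:sharp}

\subsection{A least favourable model}

One may ask whether \eqref{eq:rate} can be improved, whether $\rP^N$ satisfies a similar bound, and whether it would help to choose the kind of each draw sequentially. A single model answers the three questions.

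\begin{thm}\label{thm:sharp}
For every $p\in(0,1)$ there is a model with $\ra\ge p\alpha$ everywhere and $\Gap(P)=1$ on which the following hold.
\begin{enumerate}
\item $\Gap(\rP^N)=p$ for every $N\ge1$.
\item $\Gap(P_N^\star)=G_N(p)$ for every $N\ge1$, and $1-\Gap(P_N^\star)\sim\sqrt{\kappa/(\varpi N)}$.
\item For any sequence of exact rules $A_N$ of cost $2N-1$,
\[
\liminf_{N\to\infty}\frac{1-\Gap(P_{A_N})}{1-\Gap(P_N^\star)}\ge1 .
\]
\end{enumerate}
\end{thm}

\begin{proof}
Let $\pi$ and each $q(x,\cdot)$ be uniform on $\mathsf X=(0,1)$. Then $r=\alpha=1$ and $\mathcal E_P(f)=\var_\pi(f)$. Let $\mathsf U=\{-1,0,1\}$ and $\varphi(u)=-u$. With $a:=1/(xy)$, define $\mu=Q_{x,y}$ by
\[
\mu(-1)=(1-p)\frac a{1+a},\qquad\mu(0)=p,\qquad\mu(1)=(1-p)\frac1{1+a}.
\]
Then $\nu(u)=\mu(-u)$, $w(u)=a^u$ and $\ra\ge p$. By \eqref{eq:mhaarbound} and \eqref{eq:rate}, $\Gap(\rP^N)\ge p$ and $\Gap(P_N^\star)\ge G_N(p)$.

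For the upper bounds, let $\epsilon\in(0,1)$ and take the indicator of $(0,\epsilon)$ as a test function. For any exact rule $A$,
\begin{equation}\label{eq:test}
\Gap(P_A)\le\frac1{\epsilon(1-\epsilon)}\int_0^\epsilon\!\!\int_\epsilon^1\alpha_A(x,y)\,\dd y\,\dd x ,
\end{equation}
and $a>1/\epsilon$ on the domain of integration.

By \eqref{eq:mhaarbound}, $\ra^N\le p+(N+1)/(1+a)$. Letting $\epsilon\to0$ proves the first claim.

On a finite space, $J_N(\mu,\nu,1)$ is a finite sum of minima of polynomials in the masses of $\mu$ and $\nu$, so it is continuous. As $a\to\infty$, the pair $(\mu,\nu)$ tends to the pair \eqref{eq:three} with $p'=p$. Hence $\alpha_N^\star\to G_N(p)$ by \eqref{eq:Jthree}, and \eqref{eq:test} gives $\Gap(P_N^\star)\le G_N(p)$. The asymptotic equivalence is part of Lemma~\ref{lem:G}.

For the last claim we use Proposition~\ref{prop:lower} of Appendix~\ref{app:lower} with $g(u)=u$. Here $\nu(g)=-\mu(g)=m_a:=(1-p)(a-1)/(a+1)$, and $g$ has variance $v_a:=1-p-m_a^2>0$ under both laws. At each pair $(x,y)$,
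\[
\liminf_{N\to\infty}\sqrt{2N-1}\,\{1-\alpha_{A_N}(x,y)\}\ge\frac{2m_a}{\sqrt{2\varpi v_a}},
\]
and the right side tends to $\sqrt{2\kappa/\varpi}$ as $a\to\infty$. Subtract both sides of \eqref{eq:test} from $1$, apply Fatou's lemma, and then let $\epsilon\to0$. This gives
\[
\liminf_{N\to\infty}\sqrt{2N-1}\,\{1-\Gap(P_{A_N})\}\ge\sqrt{2\kappa/\varpi},
\]
which is the limit of $\sqrt{2N-1}\,\{1-\Gap(P_N^\star)\}$.
\end{proof}

Together with Corollary~\ref{cor:main}, this shows that $G_N(p)$ is exactly the largest fraction of $\Gap(P)$ that exact rules of order $N$ can guarantee when $\ra\ge p\alpha$. For MHAAR the guaranteed fraction is $p$, however large $N$ is.

\subsection{An application: product models}

The difference between averaging and pooling also appears for a single proposed move, when the auxiliary variable consists of many independent blocks. Let $\mu_1\ne\nu_1$ be equivalent probability measures with finite Kullback--Leibler divergences in both directions. Put $L:=\dd\nu_1/\dd\mu_1$ and
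\[
D:=\min\big\{\mathrm{KL}(\mu_1\|\nu_1),\mathrm{KL}(\nu_1\|\mu_1)\big\},\qquad
C:=-\log\min_{0\le s\le1}\int L^s\,\dd\mu_1 .
\]
The minimum defining the Chernoff information $C$ is attained at some $s\in(0,1)$. Jensen's inequality gives $C\le s\,\mathrm{KL}(\mu_1\|\nu_1)$ and $C\le(1-s)\mathrm{KL}(\nu_1\|\mu_1)$, so $0<C<D$.

\begin{prop}\label{prop:product}
Let $\mu=\mu_1^{\otimes d}$, $\nu=\nu_1^{\otimes d}$ and $N=\lceil e^{cd}\rceil$, with $r>0$ and $c>0$ fixed. As $d\to\infty$:
\begin{enumerate}
\item if $c>C$, then $\alpha_N^\star\to\alpha$;
\item if $c<C$, then $\alpha_A\to0$ uniformly over exact rules $A$ of order $N$;
\item if $c<D$, then $\ra^N\to0$.
\end{enumerate}
\end{prop}

\begin{proof}
The theorem of \citet{Chernoff} on the error of the optimal test between two product measures states that $d^{-1}\log\int\min\{\dd\mu,r\,\dd\nu\}\to-C$. The integral is $\ra$. If $c>C$, then $N\ra\to\infty$, and the first claim follows from Part~3 of Theorem~\ref{thm:main} and \eqref{eq:G} with $p=\ra/\alpha$. If $c<C$, then $\alpha_A\le\alpha_N^\star\le N\ra\to0$.

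For the third claim, rewrite the upper bound in \eqref{eq:mhaarbound} as
\[
2\ra^N\le r\int\min\{1,N/w\}\,\dd\nu+\int\min\{1,Nw\}\,\dd\mu .
\]
By the law of large numbers, $d^{-1}\log w$ tends in probability to $\mathrm{KL}(\nu_1\|\mu_1)>c$ under $\nu$, and to $-\mathrm{KL}(\mu_1\|\nu_1)<-c$ under $\mu$. Both integrals therefore tend to zero.
\end{proof}

The third claim reflects the known sample size threshold of importance sampling \citep{CD}.

\begin{example}
If $\mu_1=\mathcal N(0,1)$ and $\nu_1=\mathcal N(b,1)$, then $\log w$ is Gaussian with variance $\sigma^2=db^2$, and $D=b^2/2$, $C=b^2/8$. Averaging needs at least $\exp\{(1/2-o(1))\sigma^2\}$ simulations to keep its acceptance probability away from zero. Pooling attains the ideal acceptance probability in the limit with $\exp\{(1/8+o(1))\sigma^2\}$ simulations. It keeps an exponential advantage even when its $O(N^2)$ scalar operations are counted.
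\end{example}

\section{Discussion}\label{sec:disc}

Among exact rules with $N$ forward and $N-1$ reverse simulations, the pooled update plays the part that MH plays when $r$ is known. The results use only the relation $w=r\,\dd\nu/\dd\mu$. They therefore apply unchanged when each draw is an annealing path, as in Section~3 of \citet{ADYC}.

Algorithm~\ref{alg:pool} uses $2N-1$ draws per iteration, whereas $\rP^N$ uses $N$. At equal total cost, Corollary~\ref{cor:main} shows that no exact rule is better by more than a factor $2$ on any model, and Theorem~\ref{thm:sharp} shows that none is asymptotically better in the worst case. Pointwise domination at equal cost does not hold. For example, let $r=1$ and let $w$ equal $2$ or $1/2$ with $\mu$-probabilities $1/3$ and $2/3$. Then three draws give $\ra^3=23/27$ and $\alpha_2^\star=22/27$. Part~4 of Theorem~\ref{thm:main} also shows that the gain is at most linear in $N$, so the method is mainly useful when simulations run in parallel or are cheap relative to the rest of an iteration.

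Our optimality statements concern a fixed proposal, fixed simulation laws and a bounded number of draws. They do not cover procedures with an unbounded number of draws, such as the third kernel studied by \citet{LL} or the Bernoulli factory of \citet{GLR}. Like Theorem~1 of \citet{ADYC}, they also leave aside models with a latent variable in the state, where reverse draws cannot be generated independently of forward ones. We do not know the optimal rule in that setting.

\appendix

\section{Bounds on the function $G_N$}\label{app:G}

\begin{lem}\label{lem:G}
The inequalities \eqref{eq:G} hold for all $N\ge1$ and $p\in(0,1]$. For fixed $p\in(0,1)$, we have $1-G_N(p)\sim\sqrt{\kappa/(\varpi N)}$ as $N\to\infty$.
\end{lem}

\begin{proof}
Since $G_N(1)=1$, assume $p<1$. We have $1-G_N(p)=\E|X-Y|/(2Np)$. The variables $(X-Y)/\sqrt N$ have constant variance $2p(1-p)$ and are asymptotically normal. Hence $\E|X-Y|\sim2\sqrt{Np(1-p)/\varpi}$, which is the last statement.

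Put $c:=4p(1-p)\le1$, so that $\E\cos\{2t(X-Y)\}=(1-c\sin^2t)^N$. Fej\'er's integral states that $|k|=\varpi^{-1}\int_0^{\varpi/2}(1-\cos2kt)/\sin^2t\,\dd t$ for every integer $k$. Taking expectations and integrating by parts,
\[
\E|X-Y|=\frac1\varpi\int_0^{\varpi/2}\frac{1-(1-c\sin^2t)^N}{\sin^2t}\,\dd t
=\frac{2Nc}{\varpi}\int_0^{\varpi/2}\cos^2t\,(1-c\sin^2t)^{N-1}\,\dd t .
\]
Substitute $s=\sqrt c\,\sin t$, and use $\cos t\le(1-s^2)^{1/2}$ and $\sqrt c/p=2\sqrt\kappa$. This gives
\[
1-G_N(p)\le\frac{2\sqrt\kappa}{\varpi}\int_0^1(1-s^2)^{N-1/2}\,\dd s
=\frac{2\sqrt\kappa}{\varpi}\int_0^{\varpi/2}\cos^{2N}t\,\dd t\le\sqrt{\frac{\kappa}{\varpi N}},
\]
where the last step uses $\cos t\le e^{-t^2/2}$ on $[0,\varpi/2]$. This is the first inequality in \eqref{eq:G}.

For the second, put $\tau:=\kappa/N$ and $z:=\sqrt{\tau/\varpi}$. If $z\le2/3$, then
\[
\frac1{G_N(p)}\le\frac1{1-z}=1+z+\frac{z^2}{1-z}\le1+z+3z^2\le1+z+\tau .
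\]
If $z>2/3$, then $\tau>4/3$. By the inequality of arithmetic and geometric means,
\[
\Prob(X\ge1)=p\sum_{k=0}^{N-1}(1-p)^k\ge Np(1-p)^{(N-1)/2}.
\]
Hence $G_N(p)\ge\Prob(X\ge1)^2/(Np)\ge Np(1-p)^{N-1}$. Using $e^t\le1+t+(e-2)t^2$ for $t\in[0,1]$,
\[
\frac1{G_N(p)}\le\tau\Big(1+\frac1\kappa\Big)^N\le\tau e^{1/\tau}\le\tau+1+\frac{e-2}{\tau}<\tau+1+\frac23<\tau+1+z.\qedhere
\]
\end{proof}

\section{A lower bound for sequential rules}\label{app:lower}

The next result bounds the rejection probability of rules that allocate their draws freely. The idea is to continue \eqref{eq:exact} analytically to complex perturbations $h$, where it determines a Fourier transform.

\begin{prop}\label{prop:lower}
Fix $(x,y)\in\mathsf S$ with $r=1$. Let $g\colon\mathsf U\to\mathbb R$ be bounded and measurable, with the same variance $v>0$ under $\mu$ and $\nu$, and put $\Delta:=\nu(g)-\mu(g)$. If $A_n$ are exact rules of cost $n$, with $n\to\infty$ along any sequence, then
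\[
\liminf_{n\to\infty}\sqrt n\,\{1-\alpha_{A_n}(x,y)\}\ge\frac{|\Delta|}{\sqrt{2\varpi v}} .
\]
\end{prop}

\begin{proof}
By appending draws that are ignored, we may assume that $A_n$ always makes exactly $n$ draws. Consider its run for the move from $x$ to $y$. Let $U_k$ be the $k$th draw and let $\lambda_k\in\{\mu,\nu\}$ be the law from which it is taken, which is determined by the earlier draws and the internal randomness. Let $H_n$ be the event of rejection.

Choose $s_0>0$ such that $\mu(e^{sg})$ and $\nu(e^{sg})$ are within $1/2$ of $1$ for all complex $s$ with $|s|<s_0$. On this disc, which does not depend on $n$, define the analytic functions
\[
L_n(s):=\prod_{k=1}^n\frac{e^{sg(U_k)}}{\lambda_k(e^{sg})},\qquad
\rho_n(s):=\E\big[\mathbb I_{H_n}L_n(s)\big],\qquad
r(s):=\frac{\nu(e^{sg})}{\mu(e^{sg})}.
\]
Also put $Z_n:=(nv)^{-1/2}\sum_{k=1}^n\{g(U_k)-\lambda_k(g)\}$. Define $H_n'$, $L_n'$, $\rho_n'$ and $Z_n'$ in the same way for the move from $y$ to $x$.

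For real $s$, $L_n(s)$ is the likelihood ratio of the run perturbed by $h=e^{sg}$ with respect to the unperturbed run. Thus $\rho_n(s)=1-\alpha_{A_n}^h(x,y)$, and likewise $\rho_n'(s)=1-\alpha_{A_n}^h(y,x)$. By \eqref{eq:exact},
\begin{equation}\label{eq:analytic}
r(s)\rho_n'(s)-\rho_n(s)=r(s)-1
\end{equation}
for all sufficiently small real $s$. By the identity theorem, \eqref{eq:analytic} holds on the whole disc. At $s=0$ it gives $\rho_n'(0)=\rho_n(0)=1-\alpha_{A_n}(x,y)$.

Let $c:=\liminf\sqrt{nv}\,\rho_n(0)$. We may assume $c<\infty$ and pass to a subsequence along which this limit is attained. The signed measures
\[
\sigma_n(B):=\sqrt{nv}\,\big\{\Prob(H_n',\,Z_n'\in B)-\Prob(H_n,\,Z_n\in B)\big\}
\]
on $\mathbb R$ then satisfy $\limsup|\sigma_n|(\mathbb R)\le2c$.

Fix $t\in\mathbb R$ and take $s_n:=\mathrm it/\sqrt{nv}$. For both $\lambda=\mu$ and $\lambda=\nu$ we have $\log\lambda(e^{sg})=s\lambda(g)+s^2v/2+O(|s|^3)$. Hence
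\[
L_n(s_n)=e^{\mathrm itZ_n+t^2/2}\{1+O(n^{-1/2})\},
\]
with a deterministic bound on the error, and similarly for $L_n'(s_n)$. Moreover $r(s_n)=1+s_n\Delta+O(n^{-1})$. Multiply \eqref{eq:analytic} at $s=s_n$ by $\sqrt{nv}$. Since $\sqrt{nv}\,\rho_n(0)$ is bounded, the error terms vanish in the limit, and
\[
\int e^{\mathrm itz}\sigma_n(\dd z)\longrightarrow\mathrm it\Delta e^{-t^2/2}=\Delta\,\E\big[\zeta e^{\mathrm it\zeta}\big],\qquad\zeta\sim\mathcal N(0,1).
\]
These Fourier transforms are uniformly bounded. By Fourier inversion and dominated convergence, $\sigma_n(\chi)\to\Delta\,\E[\zeta\chi(\zeta)]$ for every smooth compactly supported $\chi$. Taking the supremum over such $\chi$ with $|\chi|\le1$ gives
\[
2c\ge|\Delta|\,\E|\zeta|=|\Delta|\sqrt{2/\varpi}.
\]
Dividing by $2\sqrt v$ completes the proof.
\end{proof}

\end{document}
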